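# Gaussian Noise Obstructs Straight-Line Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic process joining two distributions defines a transport ODE through its conditional velocity, and one Euler step solves this ODE when its flow is straight. Tsimpos and Marzouk showed that, for the affine interpolant, straightness forces a deterministic coupling. We treat every process that contains nondegenerate Gaussian noise on some time interval, allowing any coupling and any nonlinear interpolation rule. We prove that a straight flow of such a process has a spatially constant Jacobian determinant. In one dimension the flow is therefore affine in space. In every dimension, a Gaussian source can be joined to a target in this way if and only if the target is Gaussian. The obstruction extends to trajectories that are polynomial in time, and it persists for nearly straight flows. Without noise the situation is reversed: a nonlinear interpolant with independent endpoints carries a Gaussian along straight lines to any smooth positive density of finite variance.

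## 1 Introduction

Many generative models are specified by a process $(X_t)_{t\in[0,1]}$ that starts from a source law $\mu_0$ and ends at a target law $\mu_1$. Regression gives the field $v_t(x)=\mathbb E[\dot X_t\mid X_t=x]$, and samples are produced by solving $\partial_t\phi_t=v_t(\phi_t)$ from $\phi_0=\mathrm{id}$. Stochastic interpolants [AV23, ABV25], flow matching [LCB+23] and rectified flow [LGL23] all work this way.

Sampling is cheapest when the flow is *straight*, that is, when $\phi_t=(1-t)\,\mathrm{id}+tT$ for some map $T$. The processes used in practice usually contain Gaussian noise, either as a latent term, as in $X_t=I(t,X_0,X_1)+\gamma_tZ$, or as an independent Gaussian source. The coupling, the function $I$ and the schedule $\gamma$ are free, so it is natural to ask:

> *Between which laws can a process with Gaussian noise be designed to have a straight flow?*

Tsimpos and Marzouk [TM25] expressed straightness as a balance law. Their main theorem says that $X_t=(1-t)X_0+tX_1$ has a straight flow only if $X_1$ is a function of $X_0$; compare the non-crossing criterion of [LGL23]. They asked what happens for nonlinear interpolants, in particular with independent endpoints. Later work on the affine interpolant gives quantitative identities [LOX26] and criteria for straightness after two rectifications [PRRS26].

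The closest work is by Tsimpos, Sharp and Marzouk [TSM26], who study independent endpoints. They join any two nondegenerate Gaussians by a straight process of the form $(1-t)X_0+tX_1+\sqrt{2t(1-t)}\,Z$, with a suitable Gaussian $Z$. They also prove non-existence for certain laws with disconnected support and, in dimension one under a bound on the modulus of continuity of the paths, for targets with sufficiently separated modes. These results do not decide the targets between the two extremes, such as non-Gaussian log-concave laws.

**Contributions.**

1. *Rigidity under noise.* For every coupling and interpolation rule, a straight flow has constant Jacobian determinant (Theorem 1). This determines exactly which pairs of laws can be joined when the source is Gaussian, and for every source when $d=1$ (Corollary 2).
2. *Higher order and stability.* The obstruction holds for trajectories of any fixed polynomial degree, for almost every individual trajectory, and for nearly straight flows (Corollary 3, Theorem 4).
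3. *Linear interpolants.* We extend the theorem of [TM25] to an arbitrary noise schedule (Theorem 5) and prove a converse to the Gaussian construction of [TSM26] (Theorem 6).
4. *Sharpness.* We construct noise-free straight interpolants $F(t,X_0,X_1)$ with independent endpoints and non-Gaussian targets (Theorem 7). We also construct a noisy process in the plane whose flow is straight but not affine (Proposition 8).

**Scope and implications.** The results concern the exact conditional velocity. They show that, in the presence of noise, the obstruction to straightness from a Gaussian source is non-Gaussianity itself, whether or not the target has several modes. The proofs use complex analysis in the space variable.

## 2 Main results

### 2.1 Preliminaries

All processes $X$ take values in $\mathbb R^d$, have absolutely continuous paths, and satisfy $\mathbb E[|X_0|+\int_0^1|\dot X_t|\,dt]<\infty$. Write $\mu_t$ for the law of $X_t$.

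A *flow* of $X$ is a Borel map $(t,x)\mapsto\phi_t(x)$ with $\phi_0=\mathrm{id}$ such that $Y_t:=\phi_t(X_0)$ has absolutely continuous paths and
$$
Y_t\sim\mu_t\ \text{ for all } t,\qquad \dot Y_t=v_t(Y_t)\ \text{ a.s., for a.e. } t .
$$
When $v$ is Lipschitz in space, the ODE solution map is a flow in this sense. We assume neither Lipschitz continuity nor uniqueness.

A flow has *degree at most $k$* if almost every path of $Y$ is a polynomial of degree at most $k$ in $t$. It is *straight* if this holds with $k=1$. We write $T=\phi_1$. A map is *essentially injective* if it is injective on a Borel set of full $\mu_0$-measure. Gaussian laws may be degenerate unless we say otherwise.

### 2.2 Rigidity of noisy processes

**Assumption 1 (noise).** There are a nonempty open interval $J\subset(0,1)$ and a continuous function $\varepsilon:J\to(0,\infty)$ such that
$$
X_t=M_t+S_tZ,\qquad S_tS_t^\top\succeq\varepsilon(t)I_d\qquad(t\in J).
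$$
Here $Z\sim\mathcal N(0,I_n)$ is independent of the process $(M,S)$, which has locally absolutely continuous paths in $\mathbb R^d\times\mathbb R^{d\times n}$. Moreover $b(t):=\mathbb E[|\dot M_t|+\|\dot S_t\|]$ is finite for a.e. $t\in J$.

This covers the interpolants $I(t,X_0,X_1)+\gamma_tZ$ of [ABV25] with $\gamma\not\equiv0$, under any coupling. It also covers the Gaussian conditional paths $m_t(X_1)+\sigma_t(X_1)X_0$ of [LCB+23] when $\sigma_t$ is bounded away from zero on some time interval. The interval and the noise level may be arbitrarily small.

The next assumption is used only for statements about higher time derivatives.

**Assumption 2 (order $k$).** The paths of $M$ and $S$ are $C^k$ on $J$. For each compact $K\subset J$, the variable $L_K=\max_{1\le i\le k}\sup_{t\in K}(|M_t^{(i)}|+\|S_t^{(i)}\|)$ has a finite $k$-th moment.

**Theorem 1.** *Let $X$ satisfy Assumption 1 and have a flow $\phi$ of degree at most $k$. If $k\ge2$, let Assumption 2 hold with order $k$.*

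*(a) There is an open set $U$ of infinite volume, with $\mu_0(U)=1$, on which $\mu_0$ has a positive real-analytic density and each $\phi_t$ has a real-analytic version. For some polynomial $D$,*
$$
\det\nabla\phi_t(x)=D(t)\qquad\text{for all }x\in U,\ t\in[0,1].
$$
*In particular, for a straight flow the eigenvalues of $\nabla T(x)$ do not depend on $x$.*

*(b) If $d=1$, or if $k=1$ and $\nabla T$ is symmetric on $U$, then $U=\mathbb R^d$ and every $\phi_t$ is affine.*

*(c) If $\mu_0$ has density $e^{-V}$ on $\mathbb R^d$, where $V$ is a polynomial or, more generally, an entire function, then every $\mu_t$ is Gaussian. The same holds if $\mu_1$ has such a density and $T$ is essentially injective.*

By (b), a noisy process cannot reproduce the displacement flow of a quadratic optimal transport map unless that map is affine.

The proof is in Appendix A; here is the idea for $k=1$. Noise makes the density $\rho_s$ and the flux $\rho_sv_s$ entire functions. The change of variables formula
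$$
\rho_t\big(z+(t-s)v_s(z)\big)\,\det\big(I+(t-s)\nabla v_s(z)\big)=\rho_s(z)
$$
therefore holds at every complex $z$ with $\rho_s(z)\ne0$, for all real $t$ near $s$. The determinant cannot vanish there, so the eigenvalues of $\nabla v_s(z)$ avoid a ray in $\mathbb C$. Liouville's theorem then makes them constant.

Rigidity is known for solutions of the scalar Burgers equation that are entire or meromorphic in both space and time [Lü20]. Here time is real and confined to a short interval, and the dimension is arbitrary. The last step of (c), which identifies a zero-free entire function of order two, is the classical device from the proof of Cramér's decomposition theorem [Cra36].

**Corollary 2.** *Let $\mu_0,\mu_1$ have finite first moments. Call the pair joinable if some process with these endpoint laws satisfies Assumption 1 and has a straight flow.*

*(i) If $\mu_0$ is a nondegenerate Gaussian on $\mathbb R^d$, the pair is joinable if and only if $\mu_1$ is Gaussian.*

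*(ii) If $d=1$, the pair is joinable if and only if $\mu_1$ is an affine image of $\mu_0$ and $\mu_0=\nu*\mathcal N(0,\sigma^2)$ for some law $\nu$ and some $\sigma>0$.*

Neither several Euler steps nor a higher-order Taylor step removes the obstruction.

**Corollary 3.** *Let $\mu_0$ be a nondegenerate Gaussian and let $\mu_1$ be non-Gaussian. Suppose that Assumption 1 holds with $J=(0,1)$, and let $\phi$ be any flow.*

*(i) There is no finite partition of $[0,1]$ such that the flow is affine in time on each piece.*

*(ii) Under Assumption 2 with order $k+1$, the trajectory $t\mapsto\phi_t(x)$ is a polynomial of degree at most $k$ only for a $\mu_0$-null set of $x$.*

To measure approximate straightness we use the $L^1$ version of the functional of [LGL23]. A lower bound on it also bounds their $L^2$ version from below.

**Theorem 4.** *Fix a nondegenerate Gaussian $\mu_0$, a non-Gaussian $\mu_1$, an interval $J=(0,t_*)$, a continuous $\varepsilon:J\to(0,\infty)$, and $B<\infty$. There is $c>0$ with the following property. If $X$ joins $\mu_0$ to $\mu_1$, satisfies Assumption 1 with this $J$ and $\varepsilon$, and has $\int_Jb\le B$, then every flow of $X$ satisfies*
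$$
\mathbb E\int_0^1\big|\dot Y_t-(Y_1-Y_0)\big|\,dt\ \ge\ c .
$$

### 2.3 Linear characteristics with latent noise

Call a map $T$ *non-crossing* if $(1-t)\,\mathrm{id}+tT$ is essentially injective for a.e. $t$. The case $\gamma\equiv0$ of the next theorem is the known characterization [TM25, LGL23].

**Theorem 5.** *Let $X_t=(1-t)X_0+tX_1+\gamma_tZ$. Here $(X_0,X_1)$ is any square-integrable coupling, $Z\sim\mathcal N(0,I_d)$ is independent of it, and $\gamma$ is absolutely continuous with $\gamma_0=\gamma_1=0$. If $X$ has a straight flow, then*
$$
\gamma_t^2=\kappa\,t(1-t),\qquad \kappa=\tfrac1d\big(\mathbb E|X_1-X_0|^2-\mathbb E|T(X_0)-X_0|^2\big).
$$
*If $\kappa=0$, then $X_1=T(X_0)$ a.s. and $T$ is non-crossing. If $\kappa>0$, the conclusions of Theorem 1 hold.*

*Suppose further that one of the following holds:*

- *$\mu_0$ has compact support;*
- *$\mu_0$ is a nondegenerate Gaussian and $\mu_1$ is not Gaussian;*
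- *$d=1$ and $\mu_1$ is not an affine image of $\mu_0$.*

*Then $X$ has a straight flow if and only if $\gamma\equiv0$ and the coupling is given by a non-crossing map.*

For linear interpolants with independent endpoints, the source need not be assumed Gaussian.

**Theorem 6.** *Let $X_t=\alpha_tX_0+\beta_tX_1+\gamma_tZ$, where $X_0,X_1,Z$ are independent and square-integrable and $Z$ is a nondegenerate Gaussian. Suppose that $\alpha,\beta,\gamma^2\in C^1[0,1]$, that $\gamma$ is absolutely continuous and positive on $(0,1)$, and that $\alpha_0=\beta_1=1$ and $\alpha_1=\beta_0=\gamma_0=\gamma_1=0$. If $X$ has a straight flow, then $\mu_0$ and $\mu_1$ are both Gaussian.*

Thus no choice of such schedules, or of the covariance of $Z$, extends the construction of [TSM26] to another pair of laws with finite variance.

### 2.4 Sharpness

Assumption 1 cannot be dropped, even for independent endpoints. The following construction composes the trigonometric interpolant of [AV23] with a straight flow.

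**Theorem 7.** *Let $\mu_0=\mathcal N(0,I_d)$ and $\mu_1=T_\sharp\mu_0$. Suppose that $T$ is locally Lipschitz, that $\int(|T|+\|\nabla T\|)\,d\mu_0<\infty$, and that $\phi_t=(1-t)\,\mathrm{id}+tT$ is injective for all $t\in[0,1]$. Set*
$$
F(t,x,y)=\phi_t\Big(\cos\tfrac{\pi t}2\;x+\sin\tfrac{\pi t}2\;T^{-1}(y)\Big).
$$
*If $(X_0,X_1)\sim\mu_0\otimes\mu_1$, then $X_t=F(t,X_0,X_1)$ joins $X_0$ to $X_1$ and has the straight flow $\phi$.*

*Such a $T$ exists, with $F$ smooth, whenever $\mu_1$ has a smooth positive density on $\mathbb R^d$ and a finite second moment.*

This gives straight processes of the form singled out in [TM25], for every such target. It is consistent with the separated-modes obstruction of [TSM26], because the modulus of continuity of our paths depends on the target.

Finally, a constant Jacobian determinant cannot in general be improved to an affine flow.

**Proposition 8.** *In $\mathbb R^2$ there is a process $X_t=M_t+\delta\,t(1-t)Z$ with $\delta>0$ that satisfies Assumption 1 on $(0,1)$ and has the straight flow $\phi_t(x,y)=(x,\,y+tx^2)$. Its target is not an affine image of its source.*

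## 3 Discussion

For a Gaussian source and a smooth, positive, non-Gaussian target of finite variance, there are three cases. The noise-free affine interpolant is straight exactly for non-crossing deterministic couplings. A noise-free nonlinear interpolant can be straight with independent endpoints. A process with Gaussian noise is never straight.

**Limitations.** The constant in Theorem 4 comes from compactness and is not explicit, so the theorem does not exclude flows that are straight enough for practical use. Theorem 7 uses a transport map and is an existence result rather than an algorithm. For $d\ge2$ and a general source, Theorem 1(a) is only a necessary condition.

**Open directions.**

- *Rates.* Determine how the best constant in Theorem 4 decays with the noise level.
- *General sources.* Classify the joinable pairs for $d\ge2$. The source in Proposition 8 has polynomial tails, and lighter tails may impose more rigidity.
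- *Other noise.* Decide what remains true for degenerate Gaussian noise, or for latent variables whose density is not entire.

**Outlook.** A method that aims at exactly straight trajectories from a Gaussian to non-Gaussian data must remove the independent Gaussian noise from its interpolant. Optimizing the coupling and the interpolation rule at a fixed noise level and bounded mean speed leaves a positive defect.

## A Proofs

### A.1 Notation

We write $\hat\mu(\xi)=\int e^{i\xi\cdot x}\,d\mu(x)$ for the Fourier transform and $\|\cdot\|$ for the operator norm. We use the following standard facts. Let $f\not\equiv0$ be entire on $\mathbb C^d$ and let $\Omega=\{f\neq0\}$.

- The set $\Omega$ is connected, and the real zeros of $f$ form a Lebesgue-null set. The latter holds for any nonzero real-analytic function on $\mathbb R^d$.
- Every bounded holomorphic function on $\Omega$ extends to $\mathbb C^d$ (Riemann) and is therefore constant (Liouville).
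- If $\mathbb R^d\subset\Omega$, two holomorphic functions on $\Omega$ that agree on $\mathbb R^d$ agree on $\Omega$ (identity theorem).

We also use that an injective Borel map on a Borel subset of $\mathbb R^d$ has a Borel inverse.

### A.2 Proofs

**Lemma 9.** *Let $(\mu_t)_{t\in J}$ be a weakly continuous family of laws of the form*
$$
\mu_t=\nu_t*\mathcal N(0,\varepsilon(t)I),\tag{1}
$$
*where the $\nu_t$ are probability measures and $\varepsilon$ is continuous and positive. Then $\mu_t$ has a positive density $\rho_t$ that extends to an entire function. The map $(t,z)\mapsto\rho_t(z)$ is continuous on $J\times\mathbb C^d$, and*
$$
|\rho_t(x+iy)|\le(2\pi\varepsilon(t))^{-d/2}e^{|y|^2/(2\varepsilon(t))}.\tag{2}
$$

*Proof.* Positivity follows from (1). We have $|\hat\mu_t(\xi)|\le e^{-\varepsilon(t)|\xi|^2/2}$, and $\hat\mu_t(\xi)$ is continuous in $t$. The remaining claims follow from $\rho_t(z)=(2\pi)^{-d}\int e^{-i\xi\cdot z}\hat\mu_t(\xi)\,d\xi$ and dominated convergence. ∎

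In this situation we write $\Omega_t=\{z\in\mathbb C^d:\rho_t(z)\ne0\}$. This set contains $\mathbb R^d$.

**Lemma 10.** *Let $X$ satisfy Assumption 1.*

*(i) The laws $\mu_t$, $t\in J$, have the form (1). For a.e. $t\in J$ there is an entire map $j_t$ such that $v_t=j_t/\rho_t$ a.e. on $\mathbb R^d$ and*
$$
|j_t(x+iy)|\le b(t)\,(\pi\varepsilon(t))^{-d/2}e^{|y|^2/\varepsilon(t)}.\tag{3}
$$

*(ii) Suppose that Assumption 2 holds with order $k$. Then there are holomorphic maps $w_{i,t}:\Omega_t\to\mathbb C^d$ such that, for any flow, almost surely $Y$ is $C^k$ on $J$ and $Y_t^{(i)}=w_{i,t}(Y_t)$ for all $t\in J$ and $1\le i\le k$.*

*Proof.* (i) Take $\nu_t$ to be the mixture of the laws $\mathcal N(M_t,S_tS_t^\top-\varepsilon(t)I)$. Put $\eta=S_t^\top\xi$, so that $|\eta|^2\ge\varepsilon(t)|\xi|^2$. Integrating out $Z$ shows that the Fourier transform of $\rho_tv_t$ is
$$
\mathbb E\big[\dot X_te^{i\xi\cdot X_t}\big]=\mathbb E\big[(\dot M_t+i\dot S_t\eta)\,e^{i\xi\cdot M_t-|\eta|^2/2}\big].
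$$
Since $|\eta|e^{-|\eta|^2/4}\le1$, its modulus is at most $b(t)e^{-\varepsilon(t)|\xi|^2/4}$. Fourier inversion gives $j_t$ and (3).

(ii) On a compact interval $K\subset J$, differentiate $e^{i\xi\cdot X_t}$ and $\dot X_te^{i\xi\cdot X_t}$ at most $k-1$ times in $t$. Each result is $e^{i\xi\cdot X_t}$ times a polynomial in $Z$ of degree at most $k$. The coefficients depend on $(M,S)$ and are bounded by $C(1+L_K)^k(1+|\xi|)^k$. We may therefore differentiate under the expectation.

For every multi-index $a$ we have $|\mathbb E[Z^ae^{i\eta\cdot Z}]|\le C_ae^{-|\eta|^2/4}$. Hence the time derivatives of $\hat\rho_t$ and $\hat\jmath_t$ of order at most $k-1$ are continuous in $t$ and bounded by $C_K(1+|\xi|)^ke^{-\varepsilon(t)|\xi|^2/4}$. By Fourier inversion, $\rho$ and $j$ have $k-1$ time derivatives, which are entire in $z$ and jointly continuous together with all their $z$-derivatives.

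Define $w_1=j/\rho$ and $w_{i+1}=\partial_tw_i+(w_1\cdot\nabla)w_i$ for $i<k$. At time $t$ these maps are holomorphic on $\Omega_t$. By Fubini's theorem, almost every path satisfies $\dot Y_t=w_{1,t}(Y_t)$ for a.e. $t\in J$. The right side is continuous, so the path is $C^1$ and the equation holds throughout $J$. The chain rule gives the higher derivatives. ∎

The main step concerns random polynomials and does not refer to $X$. Let $(Y_t)_{t\in\mathbb R}$ be a random $\mathbb R^d$-valued polynomial of degree at most $k$ whose laws $\mu_t$ satisfy (1) for $t\in J$. Call $s\in J$ *regular* if there are holomorphic maps $w_i:\Omega_s\to\mathbb C^d$ with $Y_s^{(i)}=w_i(Y_s)$ a.s. for $1\le i\le k$. Since $\rho_s>0$, these maps are real on $\mathbb R^d$. For regular $s$ set
$$
\Phi_{s,t}(z)=z+\sum_{i=1}^k\frac{(t-s)^i}{i!}\,w_i(z).
$$
By Taylor's formula, almost surely $Y_t=\Phi_{s,t}(Y_s)$ for all $t$.

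**Proposition 11.** *Suppose that the regular times are dense in $J$, and let $s$ be regular.*

*(i) There is a polynomial $\Delta_s$ such that $\det\nabla\Phi_{s,t}(z)=\Delta_s(t)$ for all $t\in\mathbb R$ and $z\in\Omega_s$.*

*(ii) Let $r\in\mathbb R$. Suppose either that the path $Y$ is a.s. a Borel function of $Y_r$, or that $r\in\overline J$ and $\mu_r$ has a density. Then $\Delta_s(r)\neq0$, and $\Phi_{s,r}$ is an analytic diffeomorphism of $\mathbb R^d$ onto an open set $U$. The law $\mu_r$ is carried by $U$ and has density $\rho_s\circ\Phi_{s,r}^{-1}/|\Delta_s(r)|$ there.*

*(iii) If $r$ is as in (ii) and $\mu_r$ has density $e^{-V}$ with $V$ entire, then $\mu_t$ is Gaussian for every $t$.*

*Proof of (i).* Let $t$ also be regular. Then $\Phi_{t,s}(\Phi_{s,t}(Y_s))=Y_s$ a.s. Both maps are continuous on $\mathbb R^d$ and $\rho_s>0$, so $\Phi_{t,s}\circ\Phi_{s,t}=\mathrm{id}$ on $\mathbb R^d$. The same holds with $s$ and $t$ exchanged. Thus $\Phi_{s,t}$ is a diffeomorphism of $\mathbb R^d$ carrying $\mu_s$ to $\mu_t$, and
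$$
\rho_t(\Phi_{s,t}(x))\,|\det\nabla\Phi_{s,t}(x)|=\rho_s(x)\qquad(x\in\mathbb R^d).
$$
By continuity in $t$, this holds for every $t\in J$. The determinant is therefore nonzero for $t\in J$. It equals $1$ at $t=s$, so it is positive. For each fixed $t\in J$, the identity theorem now gives
$$
\rho_t(\Phi_{s,t}(z))\,\det\nabla\Phi_{s,t}(z)=\rho_s(z)\qquad(z\in\Omega_s).\tag{4}
$$
In particular, $\det\nabla\Phi_{s,t}(z)\ne0$ for $t\in J$ and $z\in\Omega_s$.

Let $\ell=kd$ and write $\det\nabla\Phi_{s,t}(z)=1+\sum_{m=1}^{\ell}p_m(z)(t-s)^m$, where the $p_m$ are holomorphic on $\Omega_s$. Consider the monic polynomial
$$
Q(\lambda,z)=\lambda^\ell+\sum_{m=1}^{\ell}p_m(z)\lambda^{\ell-m}.
$$
For $\lambda\ne0$ it equals $\lambda^\ell\det\nabla\Phi_{s,s+1/\lambda}(z)$. Choose $\delta>0$ with $[s,s+\delta]\subset J$. By (4), the roots $\lambda_1(z),\dots,\lambda_\ell(z)$ of $Q(\cdot,z)$, counted with multiplicity, lie in $G=\mathbb C\setminus[1/\delta,\infty)$.

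With the principal square root, the function
$$
h(\lambda)=\frac1{1+\sqrt{1/\delta-\lambda}}
$$
is holomorphic and injective on $G$, and $|h|<1$. For $m\ge1$ put $q_m(z)=\sum_ih(\lambda_i(z))^m$. Given $z_0\in\Omega_s$, let $\Gamma$ consist of the boundaries of small disjoint discs in $G$ around the distinct roots of $Q(\cdot,z_0)$. For $z$ near $z_0$,
$$
q_m(z)=\frac1{2\pi i}\oint_\Gamma h(\lambda)^m\,\frac{\partial_\lambda Q(\lambda,z)}{Q(\lambda,z)}\,d\lambda .
$$
So $q_m$ is holomorphic on $\Omega_s$. It is bounded by $\ell$, hence constant. By Newton's identities, the multiset $\{h(\lambda_i(z))\}$ does not depend on $z$. Since $h$ is injective, the roots do not depend on $z$, and neither do the $p_m$.

*Proof of (ii).* Write $\Psi$ for the restriction of $\Phi_{s,r}$ to $\mathbb R^d$, so that $\Psi_\sharp\mu_s=\mu_r$.

In the first case, $Y_s=f(Y_r)$ a.s. for a Borel map $f$. Then $f\circ\Psi=\mathrm{id}$ a.e., so $\Psi$ is injective on a set of full Lebesgue measure. Suppose that $\Delta_s(r)=0$. Near a point where $\nabla\Psi$ has maximal rank, the rank theorem makes $\Psi$ a linear projection with nontrivial kernel, in suitable smooth coordinates. By Fubini's theorem such a map is not injective on any set of full measure. Hence $\Delta_s(r)\ne0$, and $\Psi$ is a local diffeomorphism.

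If two distinct points had the same image, two disjoint open sets would be mapped diffeomorphically onto the same open set. This again contradicts injectivity on a set of full measure. So $\Psi$ is injective.

In the second case, $\Delta_s(r)=0$ would make $\Psi(\mathbb R^d)$ a null set by Sard's theorem, which is impossible because $\mu_r$ has a density. So $\Psi$ is again a local diffeomorphism. It is the locally uniform limit of the injective maps $\Phi_{s,t}$ as $t\to r$ through regular times.

Suppose that $\Psi(x)=\Psi(x')=y$ with $x\ne x'$. On small disjoint balls around $x$ and $x'$, the Brouwer degree of $\Psi$ at $y$ is $\pm1$. The same is then true of $\Phi_{s,t}$ for regular $t$ near $r$. So $\Phi_{s,t}$ takes the value $y$ in both balls, a contradiction.

In both cases $\Psi$ is an injective analytic local diffeomorphism, and the formula for the density is the change of variables formula.

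*Proof of (iii).* By (ii) and continuity, $\rho_s=e^g$ on $\mathbb R^d$, where $g=\log|\Delta_s(r)|-V\circ\Phi_{s,r}$. The function $g$ is holomorphic on $\Omega_s$, so $\rho_s=e^g$ on $\Omega_s$.

Suppose that $\rho_s(z_0)=0$. The entire function $f(\zeta)=\rho_s(\zeta z_0)$ has $f(0)>0$, so its zero at $\zeta=1$ is isolated. On a punctured disc around $1$, $f'/f$ is the derivative of the single-valued function $g(\zeta z_0)$, and so has residue zero at $1$. But this residue is the order of the zero, which is positive. Hence $\Omega_s=\mathbb C^d$ and $g$ is entire.

By (2), $\operatorname{Re}g(z)\le C(1+|z|^2)$. The Borel–Carathéodory inequality, applied on each complex line through the origin, shows that $g$ is a polynomial of degree at most two. So $\mu_s$ is Gaussian. This holds for every regular $s$.

By Lagrange interpolation at $k+1$ regular times, the coefficients of $Y$ are linear combinations of vectors that each have a Gaussian law. They therefore have moments of all orders. For $\theta\in\mathbb R^d$ and $m\ge3$, the $m$-th cumulant of $\theta\cdot Y_t$ is then a polynomial in $t$. It vanishes at all regular times, hence identically. Gaussian laws are determined by their moments, so $\theta\cdot Y_t$ is Gaussian for all $\theta$ and $t$. ∎

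**Proof of Theorem 1.** Take $Y_t=\phi_t(X_0)$, extended as a polynomial to all real $t$. If $k=1$, a.e. $s\in J$ is regular by Lemma 10(i). If $k\ge2$, every $s\in J$ is regular by Lemma 10(ii). The path $Y$ is a function of $Y_0$, so Proposition 11 applies with $r=0$. Fix a regular $s$ and put $\Psi=\Phi_{s,0}$ and $U=\Psi(\mathbb R^d)$.

(a) Proposition 11(ii) gives the claims about $\mu_0$. The volume of $U$ is $\int_{\mathbb R^d}|\Delta_s(0)|\,dx=\infty$. The map $\Phi_{s,t}\circ\Psi^{-1}$ is an analytic version of $\phi_t$ on $U$, and its Jacobian determinant is $D(t)=\Delta_s(t)/\Delta_s(0)$. For $k=1$, the polynomial $D(t)=\det(I+t(\nabla T-I))$ determines the eigenvalues of $\nabla T$.

(b) If $d=1$, then $\Phi_{s,t}'=\Delta_s(t)$, so every $\Phi_{s,t}$ is affine.

Now let $k=1$ and let $A=\nabla T-I$ be symmetric. We have $w_1=(T-\mathrm{id})\circ\Psi$ and $\Psi=\phi_s^{-1}$, so
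$$
\nabla w_1=\big[A(I+sA)^{-1}\big]\circ\Psi
$$
is symmetric on $\mathbb R^d$. Its eigenvalues are constant by Proposition 11(i). Hence $\nabla w_1$ is bounded and $\nabla\cdot w_1$ is constant. By symmetry, the Laplacian of $w_1$ equals $\nabla(\nabla\cdot w_1)=0$. The entries of $\nabla w_1$ are thus bounded harmonic functions, hence constant. Again every $\Phi_{s,t}$ is affine.

In both cases $\Psi$ is an invertible affine map, so $U=\mathbb R^d$ and every $\phi_t$ is affine.

(c) Apply Proposition 11(iii) with $r=0$. If $T$ is essentially injective, then $X_0$, and hence the path $Y$, is a Borel function of $Y_1$. We may then take $r=1$. ∎

**Proof of Corollary 2.** (i) Necessity is Theorem 1(c). Conversely, the quadratic optimal transport map $T$ from $\mu_0$ to a Gaussian is affine with positive semidefinite linear part. The process $(1-t)X_0+tT(X_0)$ is an invertible affine image of $X_0$ for $t<1$. It therefore satisfies Assumption 1 and is its own straight flow.

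(ii) By Theorem 1(b), every $\phi_t$ is affine, so $\mu_1$ is an affine image of $\mu_0$. For $s\in J$ the map $\phi_s$ is invertible, since $\mu_s$ has a density. Hence $\mu_0$ inherits a Gaussian convolution factor from (1).

Conversely, let $X_0=W+\sigma Z$ with $W\sim\nu$ independent of $Z$, and let $\mu_1$ be the law of $\lambda X_0+a$. The process $(1-t+t\lambda)X_0+ta$ satisfies Assumption 1 for small $t$. The factor $1-t+t\lambda$ vanishes at most once, so this process is its own straight flow. ∎

**Proof of Corollary 3.** (i) Suppose that $0=t_0<\dots<t_p=1$ is such a partition, and that $\mu_{t_i}$ is a nondegenerate Gaussian. Apply Proposition 11(iii) to the affine process that agrees with $Y$ on $[t_i,t_{i+1}]$, with $J=(t_i,t_{i+1})$ and $r=t_i$. It shows that $\mu_{t_{i+1}}$ is Gaussian. If $t_{i+1}<1$, this law is nondegenerate by (1). By induction $\mu_1$ is Gaussian, a contradiction.

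(ii) By Lemma 10(ii), almost surely $Y_t^{(k+1)}=w_{k+1,t}(Y_t)$ on $(0,1)$. Suppose that $Y$ is a polynomial of degree at most $k$ with positive probability. Then, for each $t\in(0,1)$, the real-analytic map $w_{k+1,t}$ vanishes on a set of positive $\mu_t$-measure, hence on all of $\mathbb R^d$. The flow therefore has degree at most $k$, which contradicts Theorem 1(c). ∎

**Proof of Theorem 4.** Suppose that no such $c$ exists. Then there are admissible processes $X^n$ and flows $Y^n$ for which
$$
e_n(t):=\mathbb E\big|\dot Y^n_t-(Y^n_1-Y^n_0)\big|\qquad\text{satisfies}\qquad\int_0^1e_n\le2^{-n}.
$$
In particular, $e_n(t)\to0$ for a.e. $t$.

The pairs $(Y_0^n,Y_1^n)$ have fixed marginals, so along a subsequence they converge in law to a coupling $(Y_0,Y_1)$ of $\mu_0$ and $\mu_1$. Put $Y_t=(1-t)Y_0+tY_1$ and let $\mu_t$ be its law. Since $\mathbb E|Y_t^n-(1-t)Y_0^n-tY_1^n|\le2^{-n}$, for every $t\in[0,1]$ we have
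$$
(Y_t^n,\;Y_1^n-Y_0^n)\longrightarrow(Y_t,\;Y_1-Y_0)\quad\text{in law}.\tag{5}
$$
For $t\in J$, the laws $\mu_t^n=\nu_t^n*\mathcal N(0,\varepsilon(t)I)$ are tight, and so the $\nu_t^n$ are tight. Passing to a limit point shows that $\mu_t$ has the form (1).

By Fatou's lemma, $\liminf_nb_n(s)<\infty$ for a.e. $s\in J$. Fix such an $s$ at which also $e_n(s)\to0$, and at which Lemma 10(i) and the flow equation hold for every $n$. Pass to a further subsequence, depending on $s$, along which $b_n(s)$ is bounded.

By (3) and Montel's theorem, we may assume that $j_s^n$ converges locally uniformly to an entire map $j$. By Fourier inversion and dominated convergence, $\rho_s^n\to\rho_s$ locally uniformly. As $\rho_s>0$, the fields $v_s^n=j_s^n/\rho_s^n$ converge locally uniformly on $\mathbb R^d$ to $w=j/\rho_s$.

By (5), the variable $v_s^n(Y_s^n)-(Y_1^n-Y_0^n)$ converges in law to $w(Y_s)-(Y_1-Y_0)$. Its $L^1$ norm is $e_n(s)$, which tends to zero. Thus $\dot Y_s=w(Y_s)$ a.s., and $s$ is regular for $Y$.

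So a.e. $s\in J$ is regular. Proposition 11(iii) with $r=0\in\overline J$ shows that $\mu_1$ is Gaussian, a contradiction. ∎

**Proof of Theorem 5.** Apply the identity
$$
|(1-t)x+ty|^2=(1-t)|x|^2+t|y|^2-t(1-t)|y-x|^2
$$
to both sides of $\mathbb E|X_t|^2=\mathbb E|Y_t|^2$. This gives $\gamma_t^2=\kappa t(1-t)$. If $\kappa>0$, Assumption 1 holds on $(0,1)$ and Theorem 1 applies.

Let $\kappa=0$. For a.e. $t$, the variable $v_t(X_t)$ is a conditional expectation of $X_1-X_0$, and
$$
\mathbb E|v_t(X_t)|^2=\mathbb E|\dot Y_t|^2=\mathbb E|T(X_0)-X_0|^2=\mathbb E|X_1-X_0|^2 .
$$
Hence $v_t(X_t)=X_1-X_0$ a.s. Put $H_t(x)=(x-tv_t(x),\,x+(1-t)v_t(x))$. Then $(X_0,X_1)=H_t(X_t)$ and $(X_0,T(X_0))=H_t(Y_t)$. These pairs have the same law, so $X_1=T(X_0)$ a.s. The first component of $H_t$ is a left inverse of $\phi_t$ on a set of full $\mu_0$-measure, so $T$ is non-crossing.

The three listed hypotheses exclude $\kappa>0$, by parts (a), (c) and (b) of Theorem 1 respectively. Conversely, let $\gamma\equiv0$ and let the coupling be given by a non-crossing map. Then $\dot X_t$ is a Borel function of $X_t$ for a.e. $t$, so $X$ is its own straight flow. ∎

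**Proof of Theorem 6.** The mean $\mathbb EX_t=\mathbb EY_t$ is affine in $t$, so subtracting it preserves straightness. So does an invertible linear change of coordinates. We may thus assume that $X_0$ and $X_1$ are centered and that $Z\sim\mathcal N(0,I)$.

Computing the Fourier transform of $v_t\mu_t$ from $Y$ and from $X$ gives, for a.e. $t$,
$$
\mathbb E\big[(T(X_0)-X_0)e^{i\xi\cdot Y_t}\big]=\mathbb E\big[(\dot\alpha_tX_0+\dot\beta_tX_1+i\gamma_t\dot\gamma_t\,\xi)\,e^{i\xi\cdot X_t}\big].
$$
Let $t\to0$, and put $\lambda=1+\dot\alpha_0$ and $\theta=\frac12\frac{d}{dt}\gamma_t^2\big|_{t=0}$. The $X_1$ term vanishes in the limit, by independence. We obtain $\mathbb E[(T(X_0)-\lambda X_0)e^{i\xi\cdot X_0}]=i\theta\xi\,\hat\mu_0(\xi)$, that is, $(T-\lambda\,\mathrm{id})\mu_0=-\theta\nabla\mu_0$ as distributions. On the set $U$ of Theorem 1(a) this reads
$$
T(x)=\lambda x-\theta\,\nabla\log\rho_0(x).
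$$
So $\nabla T$ is symmetric. By Theorem 1(b), $T$ is affine and $U=\mathbb R^d$. It remains to show that $\mu_0$ is Gaussian. If $\theta\ne0$, this holds because $\log\rho_0$ is quadratic.

If $\theta=0$, then $T=\lambda\,\mathrm{id}$, and we use a standard contraction argument. The law $\mu_{1/2}$ has a density and is the law of $\frac{1+\lambda}2X_0$, so $\lambda\ne-1$. Dividing $X_{1/2}$ by $\frac{1+\lambda}2$ shows that $X_0$ has the same law as $pX_0+qX_0'+\sigma Z$. Here $X_0'$ is an independent copy of $X_0$, and $p,q,\sigma$ are constants with $\sigma\ne0$.

Comparing second moments gives $p^2+q^2<1$. The Gaussian $\mu_*=\mathcal N\big(0,\frac{\sigma^2}{1-p^2-q^2}I\big)$ satisfies the same distributional equation. Using two independent optimal couplings of the centered laws $\mu_0$ and $\mu_*$, we get
$$
W_2^2(\mu_0,\mu_*)\le(p^2+q^2)\,W_2^2(\mu_0,\mu_*)
$$
for the quadratic Wasserstein distance $W_2$. Hence $\mu_0=\mu_*$. ∎

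**Proof of Theorem 7.** The vectors $X_0$ and $T^{-1}(X_1)$ are independent standard Gaussians. So $W_t=\cos\frac{\pi t}2\,X_0+\sin\frac{\pi t}2\,T^{-1}(X_1)$ has law $\mu_0$, and $\dot W_t$ is a centered Gaussian independent of $W_t$.

The process $X_t=\phi_t(W_t)$ has the required endpoints and Lipschitz paths, and its law is $(\phi_t)_\sharp\mu_0$. By Rademacher's theorem, for each $t$ the map $T$ is a.s. differentiable at $W_t$, and then
$$
\dot X_t=T(W_t)-W_t+\nabla\phi_t(W_t)\,\dot W_t .
$$
By independence and the integrability hypothesis, $\sup_t\mathbb E|\dot X_t|<\infty$. Since $\phi_t$ is injective, conditioning on $X_t$ is the same as conditioning on $W_t$, and the last term has conditional mean zero. Thus $v_t(\phi_t(x))=T(x)-x=\partial_t\phi_t(x)$ for $\mu_0$-a.e. $x$, and $\phi$ is a flow of $X$.

For the last assertion we use the following result of [CF19]: the Brenier map between two smooth, everywhere positive probability densities on $\mathbb R^d$ is a smooth diffeomorphism of $\mathbb R^d$. Let $T$ be this map. It is the gradient of a convex function, so $\phi_t$ is strongly monotone, hence injective, for $t<1$. Also $\|\nabla T\|\le\nabla\cdot T$.

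Take compactly supported smooth cutoffs $0\le\chi_n\uparrow1$ with $|\nabla\chi_n|\le1$. Integration by parts gives
$$
\int\chi_n\,\nabla\cdot T\,d\mu_0=\int(\chi_nx-\nabla\chi_n)\cdot T\,d\mu_0\le\int(1+|x|)\,|T|\,d\mu_0 .
$$
The right side is finite because $\mu_1$ has a finite second moment. Monotone convergence gives $\int\|\nabla T\|\,d\mu_0<\infty$. ∎

**Proof of Proposition 8.** We construct sheared densities that remain positive after Gaussian deconvolution.

*Step 1: one building block.* Let $\psi$ be an even Schwartz probability density on $\mathbb R$ that is positive on $[-2,2]$ and has $\hat\psi$ supported in some interval $[-a,a]$. A dilated and normalized square of a real, even, band-limited Schwartz function that is nonzero at the origin has these properties. For $t\in[0,1]$ put
$$
g_t(x,y)=(2\pi)^{-1/2}e^{-x^2/2}\,\psi(y-tx^2),\qquad h_t=x^2g_t .
$$
Then
$$
\hat g_t(\xi,\eta)=\hat\psi(\eta)\,(1-2it\eta)^{-1/2}\exp\Big(-\frac{\xi^2}{2(1-2it\eta)}\Big),\qquad\hat h_t=-\partial_\xi^2\hat g_t .
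$$
On the support of $\hat\psi$ we have $\operatorname{Re}(1-2it\eta)^{-1}\ge2p_0$, where $p_0=\frac1{2(1+4a^2)}$.

For $p,q\in[0,p_0]$, define $g_t^{p,q}$ and $h_t^{p,q}$ by multiplying $\hat g_t$ and $\hat h_t$ by $e^{(p\xi^2+q\eta^2)/2}$. These are real Schwartz functions, and they depend smoothly on $(t,p,q)$ in the Schwartz topology.

*Step 2: summing over scales.* Let $\Lambda_m(x,y)=(2^{-m}x,4^{-m}y)$ and $R(x,y)=\max(1,|x|,|y|^{1/2})$. The function $R^{-u}$ is integrable for $u>3$. If a family $(f_m)$ is bounded in the Schwartz space and $u>0$, then $|f_m\circ\Lambda_m|\le C\min(1,(2^m/R)^{u+1})$, and so
$$
\sum_{m\ge0}2^{-um}\,|f_m\circ\Lambda_m|\le CR^{-u}.\tag{6}
$$
Define the probability densities $\rho_t=c_0\sum_{m\ge0}2^{-10m}g_t\circ\Lambda_m$, where $c_0$ is a normalizing constant. Each $\Lambda_m$ commutes with the shear $\phi_t$. Hence $\rho_t(x,y)=\rho_0(x,y-tx^2)$ and
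$$
\partial_t\rho_t+\partial_y(x^2\rho_t)=0.\tag{7}
$$
The functions $g_t$ have a common positive lower bound on $[-1,1]^2$. Keeping only the term with $R\le2^m<2R$ gives $\rho_t\ge c_1R^{-10}$ for some $c_1>0$.

*Step 3: deconvolution.* Let $\gamma_t=\delta\,t(1-t)$ with $\delta^2\le p_0$. Put $p(m)=4^{-m}\gamma_t^2$ and $q(m)=16^{-m}\gamma_t^2$, and define
$$
\sigma_t=c_0\sum_{m\ge0}2^{-10m}\,g_t^{p(m),q(m)}\circ\Lambda_m,\qquad
\tau_t=c_0\sum_{m\ge0}2^{-8m}\,h_t^{p(m),q(m)}\circ\Lambda_m .
$$
These series and all their derivatives converge uniformly and in $L^1(\mathbb R^2)$. By construction,
$$
\sigma_t*\mathcal N(0,\gamma_t^2I)=\rho_t,\qquad\tau_t*\mathcal N(0,\gamma_t^2I)=x^2\rho_t .\tag{8}
$$
Each Schwartz seminorm of $g_t^{p,q}-g_t$ is $O(p+q)$, so (6) gives $|\sigma_t-\rho_t|\le C\delta^2R^{-10}$. Fix $\delta>0$ so small that $\sigma_t\ge\frac{c_1}2R^{-10}$. Estimate (6) also gives $\sigma_t+|\nabla\sigma_t|\le CR^{-10}$ and $|\tau_t|\le CR^{-8}$.

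Taking Fourier transforms in (7) and (8) yields
$$
\partial_t\sigma_t+\nabla\cdot(\sigma_tu_t)=0,\qquad u_t:=\frac{(0,\tau_t)+\gamma_t\dot\gamma_t\nabla\sigma_t}{\sigma_t}.
$$

*Step 4: the process.* The field $u$ is smooth. Its first component is bounded, and its second is at most $C(1+x^2+|y|)$ in modulus. Its ODE therefore has a global flow on $[0,1]$, which carries $\sigma_0=\rho_0$ to $\sigma_t$.

Let $M_t$ be the trajectory started from $M_0\sim\rho_0$. Then $\mathbb E|\dot M_t|\le C\int R^{-8}<\infty$. Let $Z$ be an independent standard Gaussian and put $X_t=M_t+\gamma_tZ$. Assumption 1 holds on $(0,1)$. By (8), $X_t$ has density $\rho_t$, and Gaussian integration by parts gives
$$
\rho_tv_t=(\sigma_tu_t)*\mathcal N(0,\gamma_t^2I)-\gamma_t\dot\gamma_t\nabla\rho_t=(0,\,x^2\rho_t).
$$
So $v_t(x,y)=(0,x^2)$, and $\phi$ is a straight flow of $X$.

Finally, $\rho_0$ is even in each variable, so every affine image of $\mu_0$ is symmetric about its mean. Under $\mu_1$ we have $\mathbb E\,x=0$ and
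$$
\mathbb E\big[x^2(y-\mathbb E\,y)\big]=\operatorname{Var}_{\mu_0}(x^2)>0,
$$
where the moments exist because $\rho_0\le CR^{-10}$. Thus $\mu_1$ has a nonzero third central moment and is not an affine image of $\mu_0$. ∎
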